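# A Short Proof of the Pythagorean Theorem for Linear and Extended Exponential Families

Claude

*Autonomous unpublished manuscript*

***Abstract*—Csiszár and Matúš proved a Pythagorean identity for the probability measures on $\mathbb R^d$ with a given mean and the extension of a full exponential family. Its only assumption is that the mean lies in the convex core of the family. We give a short, self-contained proof of their theorem, including the uniqueness assertions and the identification of the relevant face. The base measure is restricted to a subspace of least admissible dimension, damped by Gaussian factors, and tilted to the given mean. Fatou's lemma then produces the generalized $I$-projection. No convex conjugates, subgradients, or earlier results on convex cores are used.**

***Index Terms*—Convex core, exponential family, exponential tilting, $I$-projection, Pythagorean identity.**

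## I. INTRODUCTION

Let $P$ be a probability measure (PM) and $\mu$ a finite nonzero measure on the Borel sets of $\mathbb R^d$. Their $I$-divergence is

$$
D(P\|\mu)=\begin{cases}\displaystyle\int\ln\frac{dP}{d\mu}\,dP,&\text{if }P\ll\mu\\[1mm]+\infty,&\text{otherwise.}\end{cases}
$$

It is at least $-\ln\mu(\mathbb R^d)$. A set of PMs in either argument of $D$ indicates an infimum over that set. The $I$-closure of a set $\mathcal S$ of PMs is the set $\mathrm{cl}_I(\mathcal S)$ of PMs $R$ with $D(\mathcal S\|R)=0$.

### A. The Pythagorean Theorem

We follow the terminology of [6]. The *linear family* $\mathcal L_a$ consists of the PMs with mean $a\in\mathbb R^d$. The *convex core* $\mathrm{cc}(\mu)$ consists of the points common to all convex Borel sets of full $\mu$-measure. In particular, the zero measure has empty convex core. A *face* of a convex set $C$ is a nonempty convex $G\subseteq C$ such that $x,y\in C$, $0<t<1$, and $tx+(1-t)y\in G$ imply $x,y\in G$. We write $\mathrm{cl}$ for closure, $\mathrm{ri}$ for relative interior, and $\mu^B$ for the restriction of $\mu$ to $B$.

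For a face $G$ of $\mathrm{cc}(\mu)$ and $\tau\in\mathbb R^d$, put

$$
\Lambda_G(\tau)=\ln\int_{\mathrm{cl}(G)}e^{\langle\tau,x\rangle}\,\mu(dx).
$$

When this is finite, let $Q_{G,\tau}$ be the PM with density $e^{\langle\tau,x\rangle-\Lambda_G(\tau)}$ with respect to $\mu^{\mathrm{cl}(G)}$. These PMs form the *component* $\mathcal E^G$. The *exponential family* $\mathcal E$ based on $\mu$ is defined likewise, with $\mathbb R^d$ in place of $\mathrm{cl}(G)$. Its *extension* $\mathrm{ext}(\mathcal E)$ is the union of all components.

The following is the main theorem of Csiszár and Matúš [6, Theorem 3].

**Theorem 1:** *Let $\mathcal E$ be based on a finite nonzero Borel measure $\mu$ on $\mathbb R^d$, and let $\mathcal L=\mathcal L_a$. Then $D(\mathcal L\|\mathrm{ext}(\mathcal E))$ is finite if and only if $a\in\mathrm{cc}(\mu)$. In that case, exactly one PM $R$ lies in $\mathrm{cl}_I(\mathcal L)\cap\mathrm{ext}(\mathcal E)$, and*

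$$
D(P\|Q)=D(P\|R)+D(\mathcal L\|Q),\qquad P\in\mathcal L,\quad Q\in\mathrm{ext}(\mathcal E).\tag{1}
$$

*No other PM satisfies (1). Further, $R\in\mathcal E^F$, where $F$ is the face of $\mathrm{cc}(\mu)$ with $a\in\mathrm{ri}(F)$.*

The measure $\mu$ need not have any moments, $\mathcal E$ need not be steep, $F$ need not be exposed, and the two sides of (1) may be infinite.

### B. Structure of the Paper

Section II contains three lemmas, each proved independently of the others. Section III deduces Theorem 1, and Section IV transfers it to arbitrary measurable spaces. Besides basic integration theory, we use Pinsker's inequality and three textbook facts about convex sets, listed as A1–A3 in the Appendix.

### C. Previous Results

The case of (1) with $R\in\mathcal L$ goes back to Chentsov and to Csiszár [3]; see [6, Sec. I-C] for the history. Generalized $I$-projections, which may lie outside $\mathcal L$, were studied by Topsøe [14]. Csiszár [4] showed that they have exponential form after a suitable restriction of the base measure. When $\mathcal L$ meets $\mathcal E$, the identity for $Q\in\mathcal E$ is a direct calculation, as in the recent elementary account of Dymetman [10]. The work in Theorem 1 lies in the remaining cases.

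The proof in [6] has two layers. The first is the theory of convex cores [5]. It identifies $\mathrm{cc}(\mu)$ with the set of means of PMs having bounded $\mu$-density, shows that $\mathrm{cc}(\mu^{\mathrm{cl}(F)})=F$, and locates the PMs whose means lie in a face. The second is convex duality. The conjugate of $b\mapsto D(\mathcal L_b\|\mu^{\mathrm{cl}(F)})$ is computed, and the parameter of $R$ is obtained as a subgradient [6, Lemmas 1–4]. The later extension to convex integral functionals [7] follows a similar plan with conic cores. Léonard [11] treats generalized projections by duality in Orlicz spaces, under an exponential integrability assumption.

Here one construction does the work of both layers. It gives PMs $P_n$ with mean exactly $a$, all equivalent to one restriction of $\mu$. Their limit is $R$, and any one of them shows that this restriction is $\mu^{\mathrm{cl}(F)}$. The description of $\mathrm{cc}(\mu)$ by means, an input in [6], becomes a by-product.

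The individual devices are known. Multiplying a measure by a Gaussian factor and minimizing its Laplace transform is Rogers' method for constructing equivalent martingale measures [13]. For related work on entropy minimization see Cherny and Maslov [2], and Andrusiv and Engelbert [1], who tilt approximating measures that have all exponential moments. Removing the damping by compactness parallels the truncation step in the proof of Cramér's theorem [8, Sec. 2.2]. The assertions of Lemma 1 follow from results of [5] and are proved here directly. The half-space step in Lemma 2 is a version of [5, Lemma 2]. The contribution of this paper is to combine these devices into a short proof of the whole theorem.

## II. AUXILIARY RESULTS

The first lemma shows that a face is detected by the mean.

**Lemma 1:** *If a PM $P\ll\mu$ has mean $b$, then $b\in\mathrm{cc}(\mu)$. For a face $G$ of $\mathrm{cc}(\mu)$, we have $b\in G$ if and only if $P(\mathrm{cl}(G))=1$.*

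*Proof:* A convex Borel set of full $\mu$-measure has $P$-measure one, so it contains $b$ by A3. Thus $b\in\mathrm{cc}(\mu)$. If $P(\mathrm{cl}(G))=1$, then $b\in\mathrm{cc}(\mu)\cap\mathrm{cl}(G)=G$ by A3 and A2.

Conversely, let $b\in G$, and let $B$ be a closed ball with $t=P(B)>0$. The mean $b'$ of $P(\cdot|B)$ lies in $B\cap\mathrm{cc}(\mu)$. If $t=1$, then $b'=b$. Otherwise $b=tb'+(1-t)b''$, where $b''\in\mathrm{cc}(\mu)$ is the mean of $P(\cdot|B^c)$. In both cases $b'\in G$, so $B$ meets $G$. The complement of $\mathrm{cl}(G)$ is a countable union of closed balls missing $G$, and is therefore $P$-null. ∎

The second lemma finds a subspace in which the measure surrounds the origin.

**Lemma 2:** *If $F\subseteq\mathrm{cc}(\mu)$ is convex and $0\in\mathrm{ri}(F)$, there is a linear subspace $V\supseteq F$ such that $\mu(V)>0$ and*

$$
\mu\{x\in V:\langle\tau,x\rangle>0\}>0,\qquad\tau\in V\setminus\{0\}.\tag{2}
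$$

*Proof:* Among the linear subspaces $V$ with $F\subseteq\mathrm{cc}(\mu^V)$, which include $\mathbb R^d$, choose one of least dimension. Since $\emptyset\ne F\subseteq\mathrm{cc}(\mu^V)\subseteq V$, we have $F\subseteq V$ and $\mu(V)>0$.

Suppose that $\tau$ violates (2), and put $W=\{x\in V:\langle\tau,x\rangle=0\}$. For any convex Borel set $K$ of full $\mu^W$-measure, the Borel set

$$
(K\cap W)\cup\{x\in V:\langle\tau,x\rangle<0\}
$$

is convex and has full $\mu^V$-measure, so it contains $F$. Thus $\langle\tau,\cdot\rangle\le0$ on $F$. As $0\in\mathrm{ri}(F)$, this linear function vanishes on $F$, and hence $F\subseteq K$. Since $K$ was arbitrary, $F\subseteq\mathrm{cc}(\mu^W)$, contradicting $\dim W<\dim V$. ∎

The third lemma constructs $R$ together with its approximating sequence.

**Lemma 3:** *Let a linear subspace $V$ satisfy $\mu(V)>0$ and (2). Then there exist a PM $R$ with $\mu^V$-density proportional to $e^{\langle\vartheta,x\rangle}$ for some $\vartheta\in V$, and PMs $P_n\in\mathcal L_0$ equivalent to $\mu^V$, such that $D(P_n\|R)\to0$.*

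*Proof:* For $n\ge1$, define

$$
Z_n(\tau)=\int_V e^{\langle\tau,x\rangle-\|x\|^2/n}\,\mu(dx),\qquad\tau\in V.
$$

The integrand and its $\tau$-gradient are bounded in $x$, locally uniformly in $\tau$. Hence $Z_n$ is finite and can be differentiated under the integral. For some $\varepsilon>0$ not depending on $n$ or $\tau$,

$$
Z_n(\tau)\ \ge\ \int_V\max\{\langle\tau,x\rangle,0\}\,e^{-\|x\|^2}\mu(dx)\ \ge\ \varepsilon\|\tau\|,
$$

because the middle expression is continuous and positively homogeneous in $\tau$, and positive for $\tau\ne0$ by (2). So $Z_n$ attains its minimum $z_n>0$ at some $\vartheta_n\in V$. The equation $\nabla Z_n(\vartheta_n)=0$ says that the PM

$$
P_n(dx)=z_n^{-1}e^{\langle\vartheta_n,x\rangle-\|x\|^2/n}\,\mu^V(dx)\tag{3}
$$

has mean $0$.

Since $\varepsilon\|\vartheta_n\|\le z_n\le Z_n(0)\le\mu(V)$, we may pass to a subsequence along which $\vartheta_n\to\vartheta\in V$. By Fatou's lemma,

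$$
0<z:=\int_Ve^{\langle\vartheta,x\rangle}\mu(dx)\le\liminf z_n\le\mu(V).
$$

Let $R(dx)=z^{-1}e^{\langle\vartheta,x\rangle}\mu^V(dx)$. As $P_n$ has mean $0$,

$$
0\le D(P_n\|R)=\ln\frac z{z_n}+\int\Big[\langle\vartheta_n-\vartheta,x\rangle-\frac{\|x\|^2}n\Big]P_n(dx)\le\ln\frac z{z_n}.
$$

The upper limit of the right-hand side is at most $0$. ∎

## III. THE PYTHAGOREAN IDENTITY

*Proof of Theorem 1:* If $D(\mathcal L\|\mathrm{ext}(\mathcal E))$ is finite, then $P\ll\mu$ for some $P\in\mathcal L$, and $a\in\mathrm{cc}(\mu)$ by Lemma 1. Conversely, let $a\in\mathrm{cc}(\mu)$, and let $F$ be the face with $a\in\mathrm{ri}(F)$, given by A1. All the definitions commute with translations, so we may assume $a=0$.

*Existence.* Take $V$ from Lemma 2, and $R$ and $P_n$ from Lemma 3. Each $P_n$ has mean $0\in F$, so it is concentrated on $\mathrm{cl}(F)$ by Lemma 1. The equivalent measure $\mu^V$ is then also concentrated on $\mathrm{cl}(F)$. Since $\mathrm{cl}(F)\subseteq V$, it follows that

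$$
\mu^V=\mu^{\mathrm{cl}(F)}.\tag{4}
$$

Thus $R\in\mathcal E^F$ and $D(\mathcal L\|R)=0$. In particular, $D(\mathcal L\|\mathrm{ext}(\mathcal E))=0$ is finite.

*The identity.* Given $Q\in\mathrm{ext}(\mathcal E)$, write $Q=Q_{G,\tau}$. Put $c_Q=\Lambda_G(\tau)$ if $0\in G$, and $c_Q=+\infty$ otherwise. We claim that

$$
D(P\|Q)=D(P\|\mu)+c_Q,\qquad P\in\mathcal L.\tag{5}
$$

Both sides are infinite unless $P\ll\mu$, so assume $P\ll\mu$ and apply Lemma 1. If $0\notin G$, then $P(\mathrm{cl}(G))<1=Q(\mathrm{cl}(G))$, and both sides are again infinite. If $0\in G$, then $\ln(dQ/d\mu)=\langle\tau,x\rangle-c_Q$ holds $P$-almost everywhere. This function has $P$-integral $-c_Q$, which proves (5).

The constant $c_R$ is finite because $0\in F$. Comparing (5) for $Q$ and for $R$ gives

$$
D(P\|Q)=D(P\|R)+(c_Q-c_R),\qquad P\in\mathcal L.
$$

Taking the infimum over $P$ shows that $D(\mathcal L\|Q)=c_Q-c_R$, and (1) follows.

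*Uniqueness.* If $R'\in\mathrm{cl}_I(\mathcal L)\cap\mathrm{ext}(\mathcal E)$, put $Q=R'$ in (1). If instead $R'$ is a PM satisfying (1) in place of $R$, put $Q=R$ in that identity. Either way, $D(P\|R')=D(P\|R)$ for all $P\in\mathcal L$. By Pinsker's inequality, $P_n$ converges in variation to both $R$ and $R'$, so $R'=R$. ∎

*Remark 1:* The densities in (3) are bounded. By (4), every $a\in\mathrm{ri}(F)$ is therefore the mean of a PM that is equivalent to $\mu^{\mathrm{cl}(F)}$ and has bounded $\mu$-density. Together with Lemma 1, this recovers the description of the convex core in [5, Theorem 3].

*Remark 2:* The proof does not presuppose that the components are nonempty or disjoint, and it yields both properties. Every face $F$ has a relative interior point, and the corresponding $R$ belongs to $\mathcal E^F$. For $Q\in\mathcal E^G$, the proof shows that $G=\{a:D(\mathcal L_a\|Q)<\infty\}$, so $Q$ determines $G$.

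## IV. MORE GENERAL FAMILIES

Let $\mu$ now be a finite nonzero measure on any measurable space $X$. Let $f:X\to\mathbb R^d$ be measurable, and let $\mu_f$ be the image of $\mu$ under $f$. The *lift* of a PM with $\mu_f$-density $q$ is the PM on $X$ with $\mu$-density $q\circ f$. The family $\mathcal E_{\mu,f}$, its components, and its extension are obtained by lifting those based on $\mu_f$. Write $\mathcal L_{a,f}$ for the set of PMs $P$ on $X$ with $\int f\,dP=a$. The version of the theorem in [6, Sec. VIII-A] follows by the same argument.

**Corollary 1:** *Theorem 1 holds with $\mathcal L_{a,f}$, $\mathcal E_{\mu,f}$, and $\mathrm{cc}(\mu_f)$ in place of $\mathcal L_a$, $\mathcal E$, and $\mathrm{cc}(\mu)$.*

*Proof:* Replacing $f$ by $f-a$, assume $a=0$. If $P\in\mathcal L_{0,f}$ and $P\ll\mu$, then Lemma 1 applies to the image of $P$ under $f$. This gives (5) and the necessity of $0\in\mathrm{cc}(\mu_f)$. When $0\in\mathrm{cc}(\mu_f)$, construct $R$ and $P_n$ for $\mu_f$ and lift them. The lift of $P_n$ belongs to $\mathcal L_{0,f}$, and lifting does not change $D(P_n\|R)$. The identity and uniqueness now follow as in Section III. ∎

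## APPENDIX

The following standard facts concern convex sets in $\mathbb R^d$. The first is needed even to state Theorem 1. Proofs of the other two are included for completeness.

**A1** [12, Theorem 18.2]: *The relative interiors of the faces of a convex set form a partition of that set.*

**A2** [12, Corollary 18.1.1]: *A face $G$ of a convex set $C$ satisfies $G=C\cap\mathrm{cl}(G)$.*

*Proof:* Let $b\in C\cap\mathrm{cl}(G)$ and $g\in\mathrm{ri}(G)$. For small $t>0$, the point $g'=g+t(g-b)$ lies in $G$. Since $g=(g'+tb)/(1+t)$, the definition of a face gives $b\in G$. ∎

**A3** [9, Theorem 10.2.6]: *If a PM $P$ with mean $b$ is concentrated on a convex Borel set $K$, then $b\in K$.*

*Proof:* Use induction on $\dim K$, the case of a point being trivial. The mean $b$ lies in the affine hull of $K$. If $b\notin K$, separation gives a nonconstant affine function $\ell$ on that hull with $\ell(b)=0$ and $\ell\ge0$ on $K$. Since $\int\ell\,dP=0$, the PM $P$ is concentrated on $K\cap\{\ell=0\}$. This set has smaller dimension, so it contains $b$, a contradiction. ∎
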